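# Uncovering Causality from Delayed Timestamps: Which Integrated Cumulants Survive an Unknown Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be learned about a multivariate Hawkes process whose events pass through an unknown delay mechanism before being recorded. The delays are stationary and may depend in any way on each other and on the past of the process. We prove that, when they have a finite moment of order $p\ge1$, the recorded process determines the first $\lfloor p\rfloor+2$ integrated cumulants of the original one. For processes of finite range it determines nothing else. As a consequence, delays of finite variance leave the baseline intensities and the matrix of integrated kernels identifiable for every stable network, although they can erase the shape of the kernels. This threshold is sharp: delays with all moments of order less than two can make a directed ring indistinguishable from the reversed ring. If the mechanism may look into the future, only three cumulants survive, even when the delays have moments of all orders. We also give consistent estimators.

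## 1 Introduction

The time at which an event is recorded is rarely the time at which it occurred. Orders wait in the gateways of an exchange, posts are dated when a crawler finds them, and cases of a disease are reported in batches. Such delays are seldom independent of the data, since a burst of activity is precisely what congests a recording system.

Consider nodes $1,\dots,d$, and let $N^i(s,t]$ be the number of events of node $i$ in $(s,t]$. The process $N$ is a *Hawkes process* (Hawkes, 1971) if its intensities are

$$\lambda^i_t=\mu^i+\sum_{j=1}^d\int_{(-\infty,t)}\phi^{ij}(t-s)\,dN^j_s,\qquad \phi^{ij}\ge0 .$$

Its Granger causality graph is the support of the matrix $G=[g^{ij}]$, where $g^{ij}=\int_0^\infty\phi^{ij}$. The NPHC method of Achab et al. (2018) estimates $G$ from the first three integrated cumulants of $N$, without estimating the kernels. Its consistency is proved under an identifiability assumption. Jung and Lee (2026) study local identification from these cumulants in the presence of a common signal.

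The closest work on corrupted timestamps is that of Trouleau et al. (2021). They show that integrated cumulants are unchanged by independent random translations of the events. Other work treats one unknown shift per node (Trouleau et al., 2019) or aggregation on a known grid (Cheysson and Lang, 2022). For dependent displacements, Klatt et al. (2025) give mixing conditions under which the asymptotic variance persists, and Erbar et al. (2023) develop the associated transport distances. None of these results decides whether causality survives an arbitrary queue.

This paper answers that question with no model for the delays and no mixing assumption. The main result, Theorem 2.1, says that each additional moment of the delays protects exactly one additional cumulant. Combined with an algebraic lemma, it shows that $(\mu,G)$ is exactly what survives delays of finite variance.

The proof has two halves. First, the characteristic function of the input is an eigenvalue of an operator built from the law of the output alone, and moments of the delays control the eigenfunction. This is the twisted operator of Nagaev (1957), used here without a spectral gap. Second, we construct queues that give two different inputs the same output. They release what the two inputs have in common and pass the remainder to a longer time scale. Hierarchies of this kind appear in Keane and Smorodinsky (1979) and Holroyd et al. (2009).

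Section 2 gives the setting and the results, and Section 3 treats the ring. Section 4 contains the proofs, and Section 5 concludes.

## 2 Integrated cumulants under unknown delays

We write $|x|$ for the $\ell^1$ norm and $e_1,\dots,e_d$ for the canonical basis. Primes refer to a second process, and $c$ denotes positive constants.

### 2.1 Branching structure and integrated cumulants

All Hawkes processes in this paper are stationary and satisfy the following conditions: $\mu^i>0$, the spectral radius of $G$ is less than one, and $\int t\,\phi^{ij}(t)\,dt<\infty$.

Such a process is a superposition of independent clusters, each made of an immigrant and its descendants (Hawkes and Oakes, 1974). Let $\nu(x)$ be the rate of clusters whose vector of event counts is $x\in\mathbb N^d\setminus\{0\}$. Then

$$\nu(e_i)>0\ \text{ for all } i,\qquad \sum_x\nu(x)e^{\eta|x|}<\infty\ \text{ for some }\eta>0. \tag{1}$$

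The integrated cumulant of order $m$ (see Jovanović et al., 2015) is

$$\kappa_m=\sum_x\nu(x)\,x^{\otimes m}=\nabla^m\Psi(0),\qquad \Psi(\theta)=\sum_x\nu(x)(e^{\theta\cdot x}-1). \tag{2}$$

The tensors $\kappa_1,\kappa_2,\kappa_3$ are the quantities $\Lambda,C,K$ used by NPHC.

Put $P_{ij}=g^{ij}\Lambda^j/\Lambda^i$. The row sums of $P$ are $1-\mu^i/\Lambda^i<1$. We show in Section 4.1 that knowing $\kappa_1,\dots,\kappa_k$ is equivalent to knowing $\Lambda$ and the forms

$$J_m(z)=\sum_i\Lambda^i\int_{(Pz)_i}^{z_i}s^{m-2}(z_i-s)\,ds,\qquad z\in\mathbb R^d,\quad 2\le m\le k. \tag{3}$$

A *batch Poisson process* is one in which batches $x$ of simultaneous events arrive independently at rates $\nu(x)$, for any $\nu$ satisfying (1). A *source* is a Hawkes process or a batch Poisson process. It has *finite range* if it is batch Poisson or if its kernels have bounded support.

### 2.2 Recordings and Granger causality

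A *recording* of a source $N$ attaches a delay $D_\tau\in[0,\infty)$ to each event $\tau$, in such a way that the marked process is stationary. We observe only the process $\widetilde N$ of the times $\tau+D_\tau$, with their nodes. Two recordings *have the same law* if their observed processes do. The moments of a typical delay are

$$\mathbb E D^p=|\Lambda|^{-1}\,\mathbb E\sum_{\tau\in(0,1]}D_\tau^p .$$

The *backlog* $Q^i_t$ is the number of events of node $i$ with $\tau\le t<\tau+D_\tau$.

Write $N_{\le t}$ for the restriction of $N$ to $(-\infty,t]$. A recording is *non-anticipating* if, for every $t$, the processes $\widetilde N_{\le t}$ and $N$ are conditionally independent given $N_{\le t}$. In other words, $\widetilde N$ does not Granger-cause $N$.

This holds whenever releases are decided from the past of $N$ and from independent randomness. It covers networks of queues, rate limiters, batching, polling and independent delays.

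### 2.3 Theoretical guarantees

**Theorem 2.1 (Surviving cumulants).** *Let $N,N'$ be sources, let $p\ge1$, and put $k=\lfloor p\rfloor+2$.*

*(a) If $N$ and $N'$ have non-anticipating recordings with the same law, both with $\mathbb ED^p<\infty$, then $\kappa_m=\kappa'_m$ for all $m\le k$.*

*(b) Conversely, if $N$ and $N'$ have finite range and $\kappa_m=\kappa_m'$ for all $m\le k$, then such recordings exist. They can be chosen first-in first-out on each node.*

Part (a) concerns what the law of $\widetilde N$ determines. It does not require $\widetilde N$ to have cumulants of order $k$, or to be ergodic.

**Theorem 2.2 (Finite variance is the threshold).** *Let $N,N'$ be Hawkes processes.*

*(a) If they have non-anticipating recordings with the same law, both with $\mathbb ED^2<\infty$, then $(\mu,G)=(\mu',G')$.*

*(b) If they have finite range and $(\mu,G)=(\mu',G')$, then such recordings exist, whatever the shapes of the kernels.*

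*(c) For every $d\ge3$ there is a pair $(\mu,G)$, whose graph is a directed ring with self-loops, with the following property. Any two finite-range Hawkes processes with parameters $(\mu,G)$ and $(\mu,G^\top)$ have non-anticipating recordings with the same law and with $\mathbb ED^p<\infty$ for all $p<2$.*

Finite moments alone do not protect the fourth cumulant. The next result shows that non-anticipation is essential.

**Theorem 2.3 (Delays that look ahead).** *Two sources of finite range with the same $(\Lambda,C,K)$ have recordings with the same law whose delays have finite moments of all orders.*

### 2.4 Estimation

Given $\widetilde N$ on $[0,T+H]$ and $\theta\in\mathbb R^d$, set $\widehat\Lambda=\widetilde N(0,T]/T$ and

$$\widehat\varphi(\theta)=\frac1T\int_0^T e^{\mathrm i\theta\cdot\widetilde N(t,t+H]/\sqrt H}\,dt,$$

$$\widehat C(\theta)=-2\log|\widehat\varphi(\theta)|,\qquad \widehat K(\theta)=\sqrt H\,\arg\!\Big(\widehat\varphi(\theta)^2\,\overline{\widehat\varphi(2\theta)}\Big).$$

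**Proposition 2.4.** *(a) Suppose that $H\to\infty$ and $H^2/T\to0$. For every recording with $\mathbb ED<\infty$, anticipating or not, $\widehat\Lambda$, $\widehat C(\theta)$ and $\widehat K(\theta)$ converge in probability to $\Lambda$, $C(\theta,\theta)$ and $K(\theta,\theta,\theta)$.*

*(b) Fix $B<\infty$ and a compact set $\Theta$ of stable pairs $(\mu,G)$ with $\mu>0$. There is an estimator that converges almost surely to $(\mu,G)$ whenever $(\mu,G)\in\Theta$, $\int t\phi^{ij}(t)\,dt\le Bg^{ij}$ for all $i,j$, and the recording is ergodic and non-anticipating with $\mathbb E|Q_0|^2\le B$.*

Taking $\theta=e_i$ and $\theta=e_i\pm e_j$ in (a) gives all the entries $C^{ij}$ and $K^{iij}$ that NPHC uses. The integrand is piecewise constant, so the cost is $O(nd^2)$ for $n$ events per node. Part (a) also gives the converse of Theorem 2.3. For sources of finite range, the results are summarized below.

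| Delays | Surviving cumulants | $G$ identifiable for all networks ($d\ge3$) |
|---|---|---|
| Non-anticipating, $\mathbb ED^p<\infty$, $1\le p<2$ | $3$ | no |
| Non-anticipating, $\mathbb ED^p<\infty$, $p\ge2$ | $\lfloor p\rfloor+2$ | yes |
| Arbitrary, $\mathbb ED^p<\infty$, any $p\ge1$ | $3$ | no |

## 3 An example: reversing a ring

Index $d\ge3$ nodes modulo $d$ and take

$$\mu^i=\tfrac5{12},\qquad g^{ii}=\tfrac16,\qquad g^{i,i+1}=\tfrac5{12},$$

with all other entries zero. The spectral radius is $7/12$, every $\Lambda^i$ equals $1$, and $P=G$. With $u_i=\frac56z_i-\frac5{12}z_{i+1}$, Equation (3) gives

$$2J_2=\sum_iu_i^2,\qquad 6J_3=\sum_i(3z_iu_i^2-2u_i^3).$$

In $6J_3$, the coefficient of $z_i^2z_{i+1}$ is $-6\cdot\frac56\cdot\frac5{12}\cdot\frac16$, and that of $z_iz_{i+1}^2$ is $-3\cdot\frac{25}{144}\cdot\frac23$. Both equal $-\frac{25}{72}$.

Hence $J_2$ and $J_3$ are invariant under the relabelling $i\mapsto-i$, which turns $G$ into $G^\top$. The two rings have the same $(\Lambda,C,K)$, although every arrow between distinct nodes is reversed.

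## 4 Technical details

### 4.1 Proof of Equation (3)

Let $F_j(\theta)$ be the cumulant generating function of the counts of a cluster rooted at node $j$. The branching property gives

$$\theta_j=F_j-\sum_ig^{ij}(e^{F_i}-1),\qquad \Psi=\sum_i\mu^i(e^{F_i}-1).$$

Near zero we may use $F$ as a coordinate. Put $x=\nabla\Psi(\theta)$ and $y=\mu+Gx$. Differentiating $\Psi$ with respect to $F_i$ gives $x_i=e^{F_i}y_i$. The Legendre transform of $\Psi$ is therefore

$$\theta\cdot x-\Psi=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big).$$

If $x_i=\Lambda^i(1+z_i)$, then $y_i=\Lambda^i(1+(Pz)_i)$, and this expression equals

$$\sum_i\Lambda^i\int_{(Pz)_i}^{z_i}\frac{z_i-s}{1+s}\,ds=\sum_{m\ge2}(-1)^mJ_m(z).$$

By (1), $\nabla^2\Psi(0)$ is invertible. The gradients of $\Psi$ and of its transform are inverse maps, so their Taylor expansions to order $k$ determine each other. ∎

### 4.2 Delays and backlog

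**Lemma 4.1.** *For $p\ge1$, $\mathbb ED^p<\infty$ implies $\mathbb E|Q_0|^p<\infty$. The converse holds for recordings that are first-in first-out on each node.*

*Proof.* By Campbell's formula,

$$\mathbb E\sum_{\tau\le0<\tau+D_\tau}|\tau|^{p-1}=|\Lambda|\,\mathbb ED^p/p. \tag{4}$$

The exponential formula for Poisson processes and convexity give $\mathbb Ee^{sN^i(0,x]}\le e^{x\Psi(se_i)}$ for small real $s$. By Chernoff's bound, the variable

$$A=\max_i\sup_{x\ge0}\big(|N^i(-x,0]-\Lambda^ix|-\Lambda^ix/2\big)$$

has all moments. At time $0$, the $m$-th most recent event of node $i$ has an age $a_m$ between $(m-A)/c$ and $c(m+A)$.

The contribution of node $i$ to the sum in (4) is at least $\sum_{m\le Q_0^i}a_m^{p-1}$, with equality under first-in first-out. This last sum lies between $((Q^i_0-A)^+)^p/c$ and $c(Q_0^i+A)^p$. Both claims follow. ∎

Given a recording with $\mathbb ED<\infty$, draw the clusters of $N$ conditionally on $N$, independently of the delays. Let $X$ be the batch Poisson process obtained by moving every event to the root of its cluster. Let $U_t$ count the events after $t$ whose root is at or before $t$. With $V=Q+U$,

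$$X(s,t]=\widetilde N(s,t]+V_t-V_s. \tag{5}$$

The variable $U_0$ has all moments. Indeed, given the genealogy of a cluster of size $n$, each event is at mean distance at most $cn$ from the root. So the $m$-th cumulant of the compound Poisson variable $|U_0|$ is at most $c\sum_x\nu(x)|x|^{m+1}$.

Suppose now that the recording is non-anticipating. The conditional law of $\widetilde N_{\le t}$ given all the clusters depends only on $N_{\le t}$, hence only on the clusters rooted up to time $t$. The restriction of $X$ to $(t,\infty)$ is therefore independent of $(X_{\le t},\widetilde N_{\le t})$.

At integer times, replace $V_n$ by $\lim_m m^{-1}\sum_{l=1}^m(V_n-V_{n-l})$. By the ergodic theorem this subtracts an invariant conditional expectation, which preserves (5) and the finiteness of moments. By (5), the new $V_n$ is a function of $(X_{\le n},\widetilde N_{\le n})$. Writing $X_n=X(n-1,n]$, we obtain

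$$(X_n,V_n)_{n\in\mathbb Z}\text{ is stationary, and } X_1\text{ is independent of }(X_n,V_n)_{n\le0}. \tag{6}$$

### 4.3 Proof of Theorem 2.1(a)

By Section 4.2, it suffices to apply the following statement with $m=\lfloor p\rfloor$.

**Proposition 4.2.** *Let $(X,V)$ and $(X',V')$ satisfy (6). Suppose that $X_1,X_1'$ have all moments and that $V_0,V_0'\in L^m$ for an integer $m\ge1$. If the sequences $Y_n=X_n-V_n+V_{n-1}$ and $Y'_n=X'_n-V'_n+V'_{n-1}$ have the same law, then $X_1$ and $X_1'$ have the same moments up to order $m+2$.*

*Proof.* By projecting on an arbitrary direction, we may assume that all variables are real. The means of $X_1,X_1',Y_1$ agree, and we subtract this common value. Let $\lambda(\theta),\lambda'(\theta)$ be the characteristic functions of $X_1,X_1'$. Both are $1+O(\theta^2)$.

We work on the canonical space of $Y$, with shift $\vartheta$ and past $\mathcal Y=\sigma(Y_n,n\le0)$. Define a contraction of $L^1(\mathcal Y)$ by

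$$\Pi_\theta f=\mathbb E\big[e^{\mathrm i\theta Y_1}\,f\circ\vartheta\mid\mathcal Y\big].$$

It is the same operator for both models. Let $h_\theta=\mathbb E[e^{\mathrm i\theta V_0}\mid\mathcal Y]$ and define $h'_\theta$ likewise. Since $Y_1+V_1=X_1+V_0$, property (6) gives

$$\Pi_\theta h_\theta=\lambda h_\theta,\qquad \Pi_\theta h'_\theta=\lambda' h'_\theta. \tag{7}$$

Both eigenfunctions have Taylor expansions in $L^1$ with constant term $1$ and remainder $o(\theta^m)$. The rest of the proof uses only these expansions and (7).

Put $z=1+\theta^2$. Then

$$\Big(\frac1{z-\lambda}-\frac1{z-\lambda'}\Big)h_\theta=(z-\Pi_\theta)^{-1}(h_\theta-h'_\theta)-\frac{h_\theta-h_\theta'}{z-\lambda'}.$$

The right side has norm at most $2\theta^{-2}\|h_\theta-h'_\theta\|_1$. Since $z-\lambda$ and $z-\lambda'$ are $O(\theta^2)$ and $\|h_\theta\|_1\to1$, we get for small $\theta$

$$|\lambda-\lambda'|\le c\,\theta^2\,\|h_\theta-h'_\theta\|_1. \tag{8}$$

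Suppose that the two expansions first differ at an order $l\le m$, so that $h_\theta-h_\theta'=\theta^lf+o(\theta^l)$. Divide the identity

$$\Pi_\theta(h_\theta-h_\theta')=\lambda(h_\theta-h'_\theta)+(\lambda-\lambda')h'_\theta$$

by $\theta^l$ and let $\theta\to0$. By (8), the limit is $\Pi_0f=f$. Thus $(f\circ\vartheta^n)$ is a stationary martingale. It converges almost surely, which forces $f\circ\vartheta=f$.

Condition on an event $\{|f|\le b\}$ of positive probability. This event is invariant and belongs to $\mathcal Y$, so stationarity, (7) and the expansions are preserved. Now replace $h'_\theta$ by $(1+\theta^lf)h_\theta'$. Since $f$ is bounded and invariant, the new function still satisfies (7) and has an expansion to order $m$. That expansion agrees with the expansion of $h_\theta$ through order $l$.

After at most $m$ such steps, $\|h_\theta-h_\theta'\|_1=o(\theta^m)$. By (8), $\lambda-\lambda'=o(\theta^{m+2})$. ∎

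### 4.4 Proof of Theorem 2.1(b)

For a signed measure $\rho$ on $\mathbb Z^d$, write $|\rho|$ for its absolute value and $\|\rho\|$ for the mass of $|\rho|$. Let $\Delta_a=\delta_{e_a}-\delta_0$. For $\mathbf a\in\{1,\dots,d\}^{k+1}$, let $\Delta_{\mathbf a}=\Delta_{a_1}*\dots*\Delta_{a_{k+1}}$.

**Lemma 4.3.** *If $|\sigma(x)|\le ce^{-\eta|x|}$ and $\sigma$ annihilates the polynomials of degree at most $k$, then $\sigma=\sum_{\mathbf a}\Delta_{\mathbf a}*\tau_{\mathbf a}$ with $|\tau_{\mathbf a}(x)|\le c'e^{-\eta|x|}$.*

*Proof.* Any $f$ with this decay can be written as

$$f(x)=\mathbf 1_{\{x_a=0\}}\sum_{l\in\mathbb Z}f(x+le_a)+(\Delta_a*f_a)(x),$$

where $f_a(x)=\sum_{l\ge1}f(x+le_a)$ if $x_a\ge0$ and $f_a(x)=-\sum_{l\le0}f(x+le_a)$ otherwise. The first term and $f_a$ have the same decay as $f$.

Treating the coordinates in turn writes $f$ as a multiple of $\delta_0$ plus first differences. Iterating, $\sigma$ is a sum of the required form plus $\sum_{|\alpha|\le k}c_\alpha\Delta_1^{*\alpha_1}*\dots*\Delta_d^{*\alpha_d}$. Testing against $\prod_a\binom{x_a}{\alpha_a}$ gives $c_\alpha=0$. ∎

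**Step 1: reduction to batch Poisson sources.** Suppose that the kernels vanish outside $[0,A]$. When an event occurs at node $i$ and time $t$, label it an immigrant with probability $\mu^i/\lambda^i_t$. Otherwise label it a child, choosing an earlier event $\tau$ of node $j$ as its parent with overall probability $\phi^{ij}(t-\tau)/\lambda_t^i$. This stochastic declustering (Zhuang et al., 2002) reproduces the law of the clusters and uses only the past.

Hold each cluster until it has been silent for a time $A$. It is then complete, and we forward it as one batch. By the displacement theorem, the forwarded process is batch Poisson with rates $\nu$. A cluster of size $n$ is held for a time at most $nA$, so this backlog has all moments, as for $U_0$. We now work with the forwarded processes.

**Step 2: masks.** Choose $\varepsilon>0$ with $2\varepsilon<\nu(e_i),\nu'(e_i)$ for all $i$. By thinning the batches of size one, split each source into independent streams: a *main stream*, and for each $j\ge1$ an *auxiliary stream* that is Poisson of rate $\varepsilon/j^2$ on each node. The auxiliary streams have the same law for both sources.

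Let $\sigma$ be the difference between the two laws of the count of the main stream over a unit interval. These laws have the same moments up to order $k$, so Lemma 4.3 applies.

A *run of level $j$* acts on auxiliary stream $j$ during a window of length $2^j$, with time $t$ measured from the start of the window.

- By time $t$, it releases $\lfloor(\varepsilon t/j^2-2^{j/2})^+\rfloor$ events of each node.
- It *aborts* as soon as the number of arrivals at some node differs from $\varepsilon t/j^2$ by $2^{j/2}$ or more. It then releases all it holds and lets the rest of the window pass without delay.

These releases are always feasible, and at most $c2^{j/2}$ events are held at any time. The vector held at the end is called the *mask*.

Let $\zeta_j$ be the conditional law of the mask given the releases and the abort indicator. After an abort it is $\delta_0$. By Bernstein's maximal inequality, an abort has probability at most $ce^{-j^2/c}$.

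Without an abort the releases are deterministic. In that case $\zeta_j$ is within $ce^{-j^2/c}$, in the norm $\|\cdot\|$, of a translate of $\mathrm{Poi}(n_j)^{\otimes d}$, where $n_j=\varepsilon2^j/j^2$. We have

$$\|\Delta_a*\mathrm{Poi}(n)^{\otimes d}\|=\mathbb E|\mathrm{Poi}(n)/n-1|\le n^{-1/2}.$$

Splitting the Poisson law into $k+1$ convolution factors gives $\mathbb E\|\Delta_{\mathbf a}*\zeta_j\|\le cn_j^{-(k+1)/2}$. Put $q_j=j^{k+1}2^{-j(k-1)/2}$. Lemma 4.3 and the bound on the mask yield, for $y\ge0$,

$$2^j\,\mathbb E\|\sigma*\zeta_j\|\le cq_j,\qquad 2^j\,\mathbb E\sum_x(|x|+y)^p\,|\sigma*\zeta_j|(x)\le cq_j(2^{j/2}+y)^p. \tag{9}$$

**Step 3: the mechanism.** Take an independent stationary system of nested dyadic partitions of $\mathbb R$, and condition on it. An interval $I=(b-2^j,b]$ of level $j\ge0$ has *decision time* $b+2^{j+1}-2$.

At that time $I$ holds a *stock* $S_I\in\mathbb N^d$. Either $I$ is *settled* and the stock is released, or the whole stock is passed to the parent of $I$. Let $L_I\in\{0,S_I\}$ be the leftover passed on.

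At level $0$, the stock consists of the events of the main stream in $I$. At level $j\ge1$, the two halves $I_1,I_2$ have been decided by the start of the window of length $2^j$ that ends at the decision time of $I$. For each $j$, these windows tile the line.

- If both halves are settled, auxiliary stream $j$ passes without delay during the window, and $S_I=0$.
- Otherwise we perform a run in the window, and $S_I$ is $L_{I_1}+L_{I_2}$ plus the mask.

The *record* of $I$ consists of the records of its halves, the releases and abort indicator of its window, and the decision at $I$ together with the amount released.

We define the decisions by induction so that each record has the same law for both sources. By the induction hypothesis, this already holds for the part of the record that precedes the decision. Let $\beta,\beta'$ be the conditional laws of $S_I$ given that part, for the two sources.

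When $S_I=x$, the first mechanism settles with probability $\min(\beta,\beta')(x)/\beta(x)$, and the second with probability $\min(\beta,\beta')(x)/\beta'(x)$. In both cases, settling with amount $x$ has conditional probability $\min(\beta,\beta')(x)$. This completes the induction.

Records of distinct intervals of one level are independent, and each record contains those of its descendants. The family of all records, and hence the output, therefore has the same law for both sources. The mechanism is stationary and uses only the past and independent randomness.

**Step 4: moments.** For an interval of level $j$, let $\alpha_j,\alpha_j'$ be the conditional laws of $L_I$ given its record, and put $\rho_j=\alpha_j-\alpha'_j$.

If $I$ is settled, both laws are $\delta_0$. It is unsettled with conditional probability $r=\|\beta-\beta'\|/2$, and the two laws are then $(\beta-\beta')^\pm/r$. Consequently, for any probability measure $\chi$ independent of the record,

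$$\mathbb E|\rho_j*\chi|=\mathbb E|(\beta-\beta')*\chi|.$$

At level $0$ we have $\beta-\beta'=\sigma$. At level $j\ge1$, using superscripts for the two halves,

$$\beta-\beta'=\zeta_j*\big(\rho^{(1)}*\alpha^{(2)}+\alpha'^{(1)}*\rho^{(2)}\big).$$

The bracket vanishes when no run is performed, so we may take $\zeta_j$ independent of the halves. With $\omega_j=\frac12\mathbb E(\alpha_j+\alpha_j')$, we obtain

$$\mathbb E|\rho_j*\chi|\le2\,\mathbb E|\rho_{j-1}*\zeta_j*\chi|*\omega_{j-1}.$$

Iterating this inequality between measures gives

$$\mathbb E|\rho_j|\le2^j\,\mathbb E|\sigma*\zeta_j|*\mathbb E\zeta_1*\dots*\mathbb E\zeta_{j-1}*\omega_0*\dots*\omega_{j-1}. \tag{10}$$

By (9), an interval of level $j\ge1$ is unsettled with probability $\frac12\mathbb E\|\rho_j\|\le cq_j$.

Let $b_j=(\sum_x|x|^p\omega_j(x))^{1/p}$. Away from the origin, $\omega_j=\frac12\mathbb E|\rho_j|$. Thus $b_0<\infty$, and (9), (10) and Minkowski's inequality give

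$$b_j\le cq_j^{1/p}\Big(2^{j/2}+\sum_{i<j}b_i\Big)\le\epsilon_j\Big(1+\sum_{i<j}b_i\Big),\qquad \epsilon_j=c\,2^{j/2}q_j^{1/p}.$$

Since $k-1>p$, the sequence $(\epsilon_j)$ is summable. Hence $1+\sum_jb_j\le(1+b_0)\prod_j(1+\epsilon_j)<\infty$.

At a given time, the backlog has three parts.

- The arrivals of the current unit interval have all moments.
- At most three leftovers of each level $j$ are waiting, since each waits at most $3\cdot2^j$ for the next decision. Each has $L^p$ norm at most $2b_j$.
- At most one run of each level $j$ is in progress. It takes place with probability at most $cq_j$ and holds at most $c2^{j/2}$ events, so its $L^p$ norm is at most $c\epsilon_j$.

Summing gives $\mathbb E|Q_0|^p<\infty$. Every event is eventually released because $q_j\to0$. Finally, always releasing the oldest waiting events of a node changes neither the output nor the backlog. Lemma 4.1 then gives $\mathbb ED^p<\infty$. ∎

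### 4.5 Proof of Theorem 2.2

Part (b) follows from Theorem 2.1(b), because $\nu$ depends only on $(\mu,G)$. Part (c) follows from Section 3 and Theorem 2.1(b), since the mechanism above does not depend on $p$. Part (a) follows from Theorem 2.1(a) and the next lemma.

**Lemma 4.4.** *Two Hawkes processes with the same $\kappa_1,\dots,\kappa_4$ have the same $(\mu,G)$.*

*Proof.* It suffices to show that $P=P'$. Products of vectors are taken entrywise, and $\langle f\rangle=\sum_i\Lambda^if_i$. Orthogonality refers to the inner product $\langle fg\rangle$. Put

$$\bar P=\tfrac12(P+P'),\qquad w=\bar Pz,\qquad u=z-w,\qquad v=\tfrac12(P'-P)z .$$

By (3), the identities $J_m=J'_m$ for $m=2,3,4$ read

$$\langle vu\rangle=0,\qquad\big\langle vuw-\tfrac13v^3\big\rangle=0,\qquad\big\langle vuw^2+\tfrac13v^3(u-2w)\big\rangle=0. \tag{11}$$

Take $u$ as the free variable, and write $w=Mu$ and $v=\Xi u$. Then $I+M=(I-\bar P)^{-1}$, and $\Xi$ is skew-adjoint by the first identity. Suppose that $\Xi\ne0$.

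Restrict to a connected component, with at least two nodes, of the graph $\{\Xi_{ij}\neq0\}$. The identities (11) hold for the corresponding principal submatrices. The submatrix of $I+M$ is invertible by Jacobi's identity for complementary minors, because $I-\bar P$ is strictly diagonally dominant. We may thus assume that the graph is connected.

Let $\mathcal V$ be the range of $\Xi$, so that $\mathcal V^\perp=\ker\Xi$. Let $\mathcal T$ be the vector space of triples $(u,w,v)=(u,Mu+t\mathbf 1,\Xi u)$ with $t\in\mathbb R$. The identities (11) hold on all of $\mathcal T$. Apply the last two to the sum of two triples, and keep the terms that are quadratic in the second, dotted, triple:

$$\big\langle w\,\dot v\dot u+u\,\dot v\dot w+v(\dot u\dot w-\dot v^2)\big\rangle=0, \tag{12}$$

$$\big\langle(w^2+v^2)\dot v\dot u+2(uw-v^2)\dot v\dot w+2vw(\dot u\dot w-\dot v^2)+vu(\dot w^2+\dot v^2)\big\rangle=0. \tag{13}$$

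*(i) If $(u,w,v)\in\mathcal T$ and $vu=0$, then $(2(uw-v^2),\,w^2+v^2,\,2vw)\in\mathcal T$.*

Let $u^*=2(uw-v^2)$. Exchanging the two triples in (12) and using skew-adjointness gives $\Xi u^*=2vw$. Now subtract from (13) the identity (12) written for $(u^*,Mu^*,\Xi u^*)$. This leaves $\langle f\,\dot u\,\Xi\dot u\rangle=0$ for all $\dot u$, where $f=w^2+v^2-Mu^*$. Hence $(f_i-f_j)\Xi_{ij}=0$, and $f$ is constant by connectedness.

*(ii) If $(a,b,0)\in\mathcal T$, then $b$ is constant.*

Polarizing (i) shows that $(a_1b_2+a_2b_1,b_1b_2,0)\in\mathcal T$ for any two such triples. So $(f'(b)a,f(b),0)\in\mathcal T$ for every polynomial $f$, with derivative $f'$. Choose $f$ with $f(b_i)=b_i$ and $f'(b_i)=0$ for all $i$. Then $(0,b,0)\in\mathcal T$, so $b$ is constant.

In particular, $(a,0,0)\in\mathcal T$ for every $a\in\mathcal V^\perp$. Inserting this triple in (12) and polarizing gives

$$\langle a(\dot vw+v\dot w)\rangle=0\quad\text{for } a\in\mathcal V^\perp\text{ and any two triples of }\mathcal T. \tag{14}$$

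*(iii) The range of $I+M$ lies in $\mathcal V^\perp$.*

Let $v\in\mathcal V\setminus\{0\}$ have minimal support $S$, and choose $u$ with $\Xi u=v$. By minimality, the restrictions of $\mathcal V^\perp$ to $S$ are exactly the vectors orthogonal to $v$. Since $\langle vu\rangle=0$, we may change $u$ by an element of $\mathcal V^\perp$ so that $u=0$ on $S$.

By (i), $vw\in\mathcal V$, so $w$ is constant on $S$ by minimality. We choose $t$ so that $w=0$ on $S$. Then (i) and (ii) show that $uw-v^2\in\mathcal V^\perp$ and that $w^2+v^2$ is constant. Rescale the triple so that $w^2+v^2=\mathbf 1$.

Now $v^3=v$, and (11) gives $\langle v\rangle=0$. Vectors of minimal support span $\mathcal V$, so $\mathbf 1\in\mathcal V^\perp$. It follows that

$$a=\mathbf 1+uw-v^2=w(u+w)$$

belongs to $\mathcal V^\perp$. It vanishes on $S$, so (14) gives $aw\in\mathcal V^\perp$. But $aw=u+w$, because $w^2=1$ off $S$ and $u=w=0$ on $S$. Hence $(I+M)u\in\mathcal V^\perp$.

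By (ii), the same conclusion holds for every $u\in\mathcal V^\perp$. These two kinds of vectors $u$ span the whole space, which proves (iii).

Since $I+M$ is invertible, (iii) forces $\mathcal V=\{0\}$, a contradiction. ∎

### 4.6 Proof of Theorem 2.3

The argument is a coupling of random walks in the spirit of Komlós, Major and Tusnády (1975). We replace one increment at a time, as in Lindeberg's method. Krishnapur (2020) uses Markov chains for such couplings in a different way.

By Step 1 of Section 4.4, we may assume that both sources are batch Poisson. Hold the events until the next point of an independent stationary grid of mesh $m$, chosen below. This gives i.i.d. sequences $\xi_l,\xi'_l$ with laws $\pi=\pi_0^{*m}$ and $\pi'=(\pi'_0)^{*m}$, where $\pi_0,\pi_0'$ are the laws of the counts over unit time.

It suffices to find a stationary coupling such that

$$\xi_l-\xi_l'=W_l-W_{l-1},\qquad W_l\in\mathbb Z^d,\qquad W_0\text{ has all moments}. \tag{15}$$

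Indeed, we then release $\xi_l-W_l^++W_{l-1}^+=\xi'_l-W_l^-+W^-_{l-1}$ at the $l$-th grid point, first-in first-out. This vector is nonnegative, because in each coordinate one of $W_l^\pm$ vanishes. The remaining backlogs are $W_l^+$ and $W_l^-$, and Lemma 4.1 applies.

**An intermediate law.** Let $\beta$ be the law of the sum of four independent uniform vectors on $\{0,1\}^d$. The law $\pi_0$ is positive on $\{0,\dots,3\}^d$, and signed measures on this set realize arbitrary moments of orders $0$ to $3$.

For large $m$, we can therefore perturb $\pi_0$ on this set so that its first three cumulants decrease by $1/m$ times those of $\beta$. Take the $m$-th convolution power, add a small multiple of $e^{-\eta|x|}$, and restore the moments of orders $0$ to $3$ on the same set.

For small $\eta$, this gives a law $r$ on $\mathbb Z^d$ with $r(x)\asymp e^{-\eta|x|}$, such that $r*\beta$, $\pi$ and $\pi'$ share three moments and are all $O(e^{-\eta|x|})$. Lemma 4.3 with $k=3$ gives

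$$\pi-r*\beta=\sum_{\mathbf a}\Delta_{\mathbf a}*\tau_{\mathbf a},\qquad|\tau_{\mathbf a}|\le cr .$$

A *standard cell* consists of a vector $Y\sim r$ and independent fair bits $B^{b,a}$, for $1\le b\le4$ and $1\le a\le d$. Its *value* is $\xi=Y+\sum_{b,a}B^{b,a}e_a$, with law $r*\beta$.

Put $s^{b,a}=2B^{b,a}-1$ and $Y_{\mathbf a}=\xi-\sum_bB^{b,a_b}e_{a_b}$. The vector $Y_{\mathbf a}$ does not involve the four bits $B^{b,a_b}$, and its law $r_{\mathbf a}$ is at least $r/c$. So $c_{\mathbf a}=16\,\tau_{\mathbf a}(Y_{\mathbf a})/r_{\mathbf a}(Y_{\mathbf a})$ is bounded, and for bounded $f$,

$$\mathbb E[(1+h)f(\xi)]=\pi(f),\qquad\text{where } h=\sum_{\mathbf a}c_{\mathbf a}\prod_{b=1}^4s^{b,a_b}. \tag{16}$$

**Converting one site.** Fix $n$ and $J$ with $2^J>n$. Put independent standard cells on the sites $-2^{J+1},\dots,0$, and the values $\xi_1,\dots,\xi_n$ on the sites $1,\dots,n$. At step $t=1,\dots,n$, we turn the sites up to $t$ into independent standard cells. Write $\mathsf P,\mathsf E$ for this target law and its expectation.

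For $0\le j\le J$, let $A_j^{b,a}$ be the average of $s^{b,a}$ over the sites $I_j=\{l:2^j\le t+1-l<2^{j+1}\}$. Set $A^{b,a}_{J+1}=0$. Since $I_0=\{t\}$, the function $h$ of the cell at $t$ telescopes as

$$h=\sum_{\mathbf a}\sum_{j=0}^J\sum_{b=1}^4c_{\mathbf a}\big(A_j^{b,a_b}-A_{j+1}^{b,a_b}\big)\prod_{b'<b}A_{j+1}^{b',a_{b'}}\prod_{b'>b}A_j^{b',a_{b'}}.$$

For $j<J$, write the difference as the average of $s_l^{b,a_b}-s_{l'}^{b,a_b}$ over $I_j\times I_{j+1}$. For $j=J$, write it as the average of $s_l^{b,a_b}$ over $I_J$.

Then $h$ is a finite sum of bounded terms $w$, each of which changes sign under a $\mathsf P$-preserving involution $\iota_w$. This involution either exchanges two bits between sites $l$ and $l'$, or flips a bit at a site $l\le0$. The jump generator $\mathcal Lf=\sum_ww^+(f\circ\iota_w-f)$ therefore satisfies $\mathsf E[\mathcal Lf]=-\mathsf E[hf]$.

Reduce the state by keeping only the value at site $t$, together with the earlier cells. Average the jump rates under $\mathsf P$ conditionally on this reduced state. We obtain a bounded jump generator $\bar{\mathcal L}$ with

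$$\mathsf E[f-\bar{\mathcal L}f]=\mathsf E[(1+h)f].$$

By (16), the right side is the expectation of $f$ under the law $\alpha$ of the reduced state before the step. Thus $\alpha(1-\bar{\mathcal L})^{-1}$ is the law of the reduced state under $\mathsf P$.

Run this chain for an independent exponential time $E$ of mean one. Its final law and its mean occupation measure both equal $\alpha(1-\bar{\mathcal L})^{-1}$. Finish the step by drawing the cell at $t$ conditionally on its value.

**Bounding the flux.** For $0\le l\le n$, let $F_l$ be the net vector carried from the sites $\le l$ to the sites $>l$ over all steps. At a site $l\ge1$, the initial value minus the final value is $F_l-F_{l-1}$.

During a step $t>l$, only the levels with $2^j\le t-l<2^{j+2}$ carry anything across this boundary. Each corresponding rate contains three averages of at least $2^j$ independent signs. By Khintchine's inequality, the total crossing rate $\varrho$ satisfies $\|\varrho\|_{L^q(\mathsf P)}\le c_q(t-l)^{-3/2}$ for every $q\ge1$. Conditional averaging preserves this bound.

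By Hölder's inequality, $(\int_0^E\varrho)^q\le E^{q-1/2}(\int_0^E\varrho^{2q})^{1/2}$. The Cauchy–Schwarz inequality and the occupation measure then give

$$\Big\|\int_0^E\varrho\Big\|_q\le c_q(t-l)^{-3/2}.$$

This is summable in $t$. So every moment of the compensator of the number of crossings is bounded uniformly in $l$ and $n$. By the Burkholder–Rosenthal inequality, the same holds for the number of crossings, which bounds $|F_l|$.

Do the same for $\pi'$, and join the two constructions conditionally independently given their final values. Then $W=F-F'$ satisfies the identity in (15) on $\{1,\dots,n\}$, with uniform moment bounds. Shift by a uniform element of $\{1,\dots,n\}$ and take a weak limit along a subsequence. The limit is stationary and satisfies (15). ∎

### 4.7 Proof of Proposition 2.4

**(a)** The claim about $\widehat\Lambda$ follows from (5). Put $Z_t=e^{\mathrm i\theta\cdot X(t,t+H]/\sqrt H}$ and $\bar Z=T^{-1}\int_0^TZ_t\,dt$. Since $X$ has independent increments, the variance of $\bar Z$ is at most $2H/T=o(1/H)$, and

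$$\mathbb E\bar Z=\exp\Big(\mathrm i\sqrt H\,\Lambda\cdot\theta-\tfrac12C(\theta,\theta)-\frac{\mathrm i\,K(\theta,\theta,\theta)}{6\sqrt H}+O(1/H)\Big).$$

It therefore suffices to prove that $\sqrt H(\widehat\varphi(\theta)-\bar Z)\to0$ in $L^1$.

Let $\gamma_t=\theta\cdot(V_t-V_{t+H})$, with $V=Q+U$. These variables are uniformly integrable. By (5),

$$\sqrt H(\widehat\varphi(\theta)-\bar Z)=\frac{\mathrm i}T\int_0^TZ_t\gamma_t\,dt+o_{L^1}(1),$$

because the error in the integrand is at most $\min(2|\gamma_t|,\gamma_t^2/\sqrt H)$.

Fix $L$. We have $\mathbb E|Z_{t+s}-Z_t|\to0$ uniformly for $0\le s\le L$. After shifting the integration variable, we may thus replace $\gamma_t$ by $L^{-1}\int_0^L\gamma_{t+s}\,ds$, at a cost $o_{L^1}(1)$. The $L^1$ norm of this average is at most

$$2|\theta|\;\mathbb E\Big|\frac1L\int_0^LV_s\,ds-\mathbb E[V_0\mid\mathcal I]\Big|,$$

where $\mathcal I$ is the invariant $\sigma$-field. This bound does not depend on $H$, and it tends to zero as $L\to\infty$ by the ergodic theorem.

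**(b)** By Section 4.2, the true model satisfies (6) with $\mathbb E|V_0|^2\le B'$, where $B'$ depends only on $B$ and $\Theta$.

Let $\mathcal M$ be the set of pairs made of a point $(\mu,G)\in\Theta$ and a law of $(X_n,V_n)_n$ that satisfies (6) and this bound, with $X_1$ following the compound Poisson law of $(\mu,G)$. These laws are tight and the constraints are weakly closed, so $\mathcal M$ is compact. The law of $Y$ is continuous on $\mathcal M$. It determines $(\mu,G)$ by Proposition 4.2 and Lemma 4.4.

Choose a convergence-determining sequence $(f_l)$ of continuous functions of finitely many coordinates, each bounded by one. Let $\widehat f_l$ be the average of $f_l\big((\widetilde N(t+n-1,t+n])_n\big)$ over the times $t$ for which it is observed, or zero if there are none. Take a measurable minimizer over $\mathcal M$ of

$$\sum_l2^{-l}\,\big|\widehat f_l-\mathbb Ef_l(Y)\big|.$$

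By the ergodic theorem, almost surely every limit point of the minimizers gives the true law of $Y$. It therefore has the true $(\mu,G)$. ∎

## 5 Conclusion

We have determined which features of a Hawkes process survive an unknown delay mechanism. The three cumulants used by NPHC survive all stationary delays of finite mean, and for sources of finite range they are all that does. When the delays cannot look ahead and have finite variance, the baseline intensities and the whole matrix $G$ survive for every network. Neither of these two conditions can be dropped.

The positive results assume kernels with a finite first moment, and the constructions assume bounded support. The estimator of Proposition 2.4(b) needs a priori bounds and comes with neither a rate nor an efficient algorithm. Finding a practical estimator of the fourth cumulant under unknown delays remains open.
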